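# Gaussian Random Projection is Asymptotically Optimal Among All Feature Maps for Large-margin Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, with the exact leading constant, how many data-independent features a linear classifier needs to reach expected error $\delta$ on every distribution of margin $\gamma$, in arbitrarily high ambient dimension. The features may be any random measurable functions: we assume no linearity, continuity or bound on precision. The answer is $1+o(1)$ times the dimension at which the label-flipping probability of Gaussian random projection falls to $\delta$. This holds as that dimension tends to infinity, uniformly in $\gamma$ and in $\delta\le\delta_0<1/2$. The main tool is an asymptotically sharp correlation inequality for the sign patterns of low-rank kernels.

## 1. Introduction

Durrant & Kabán (2013) computed the probability $f_k(\theta)$ that Gaussian projection to $k$ dimensions flips the label of a point at angle $\theta$ from a classifier's normal vector. Its average is the price of compression in their generalization bound. We ask whether this price belongs to random projection or to compression itself. Could some other $k$ features, chosen before seeing the data, pay less?

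Random projection shows that $O(\gamma^{-2}\log(1/\delta))$ features suffice (Arriaga & Vempala, 1999; Kamath et al., 2020), and shattering shows that $\Omega(\gamma^{-2})$ are needed. The nonlinear lower bounds of Larsen & Nelson (2017) and Alon & Klartag (2017) hold up to constants, and concern maps that preserve distances. A classifier only needs signs. Topological lower bounds for signs require zero error (Hatami et al., 2023; Frick et al., 2026), while Bindua et al. (2026) allow errors but use a deterministic feature map. For $k=1$, the optimality of a random hyperplane follows from Borell (1985).

We show that, asymptotically, no feature map pays less than Gaussian projection. The difficulty is that a sign carries no scale. A score can take values on arbitrarily many orders of magnitude, so its moments need say almost nothing about its sign. We overcome this by showing that, after $o(k)$ nats of information are revealed, a rank-$k$ sign pattern is typically either almost constant or behaves like a thresholded Gaussian variable.

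## 2. Preliminaries

### 2.1. The Classification Problem

Let $\theta\in(0,\pi/2)$ and $\gamma=\cos\theta$. A distribution $\mathcal D$ on $S^{d-1}\times\{\pm1\}$ has *margin* $\gamma$ if $y\,h^Tx\ge\gamma$ almost surely for some unit vector $h$. Given a measurable $\phi:S^{d-1}\to\mathbb R^k$, let $\mathrm{err}(\phi,\mathcal D)$ be the infimum, over $w$ and $b$, of the error of the rule that predicts $+1$ when $w^T\phi(x)+b>0$. Define
$$F_k(\theta)=\sup_d\ \inf_{\text{random }\phi}\ \sup_{\mathcal D\text{ of margin }\gamma}\mathrm E_\phi\,\mathrm{err}(\phi,\mathcal D).$$
The classifier may depend on $\mathcal D$, so lower bounds on $F_k$ apply to every way of training it.

Let $\Phi$ be the normal distribution function and $\mathcal U=\Phi'\circ\Phi^{-1}$, which is concave. Take $\phi(x)=Rx$ and $w=Rh$, with $R$ a standard Gaussian matrix. Conditioning on $Rh$ gives
$$F_k(\theta)\le f_k(\theta)=\mathrm E\,\Phi(-\chi_k\cot\theta)\le\sin^k\theta.\tag{2.1}$$
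Let $k^*(\theta,\delta)$ and $k_G(\theta,\delta)$ be the least $k$ with $F_k(\theta)\le\delta$ and $f_k(\theta)\le\delta$ respectively.

### 2.2. Tools

We write $\ell_w=\langle w,\phi\rangle$, and call $\phi$ *isotropic* if $\mathrm E\phi\phi^T=I$. Tensor norms are Hilbert–Schmidt unless stated otherwise. Besides Dudley's bound, matrix Bernstein, Gaussian concentration and hypercontractivity, we use the following.

**T1** (Haussler, 1995). In $L^2$ of any probability measure, a class of sets of VC dimension $v$ has an $\epsilon$-net of size $(C/\epsilon)^{C(v+1)}$. So does a $v$-dimensional function space composed with a fixed monotone map into $[-1,1]$.

**T2** (Forster, 2002; Böröczky et al., 2015). If $\phi$ has a density on $\mathbb R^k$, then $\sqrt k\,A\phi/|A\phi|$ is isotropic for some invertible $A$. This normalization preserves the available sign patterns.

**T3** (Latała, 2006). A Gaussian chaos of order $m$ with symmetric kernel $D$ has $L^q$ norm at most $C_m(\sqrt q\|D\|+q^{m/2}s)$ for $q\ge2$. Here $s$ is the largest operator norm of a flattening of $D$ into two nonempty groups of indices.

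**T4** (Pajor & Tomczak-Jaegermann, 1986). If a norm has Gaussian mean $M$, then $\exp(CM^2/t^2)$ of its balls of radius $t$ cover the Euclidean unit ball.

**T5** (Gromov, 2003; Akopyan & Karasev, 2018, Theorem 4.2). If $\Gamma:\mathbb R^n\to\mathbb R^k$ is odd and continuous, $n>k$, and $Y\sim N(0,I_n)$, then $\mathrm{dist}(Y,\Gamma^{-1}(0))$ is stochastically dominated by $\chi_k$.

## 3. Results

**Theorem 3.1 (Optimality).**

1. As $k\to\infty$, $\ \sup_\theta\,(f_k(\theta)-F_k(\theta))\to0$.
2. Fix $\delta_0<1/2$. Then $k^*(\theta,\delta)/k_G(\theta,\delta)\to1$ as $k_G(\theta,\delta)\to\infty$, uniformly over $\theta$ and $\delta\le\delta_0$.

For example, $k^*\sim\Phi^{-1}(\delta)^2/\gamma^2$ when $\delta<1/2$ is fixed and $\gamma\to0$. Also $k^*\sim2\log(1/\delta)/\gamma^2$ when both tend to zero, at any relative rate.

The case of fixed $\delta$ rests on the following inequality.

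**Theorem 3.2 (Low-rank Correlation).** *There is a sequence $\epsilon_k\to0$ with the following property. Let $X,Y\sim N(0,I_n)$ be independent, let $\phi,\psi:\mathbb R^n\to\mathbb R^k$ be measurable, and let $\mathcal E=\{\langle\phi(X),\psi(Y)\rangle>0\}$. Then, for every $n$,*
$$\big|\mathrm E[\langle X,Y\rangle\mathbf 1_{\mathcal E}]\big|\le\sqrt k\,\big(\mathcal U(\Pr\mathcal E)+\epsilon_k\big).$$

Thresholding $\sum_{i<k}X_iY_i$ gives asymptotic equality. For vanishing $\delta$ we need a multiplicative estimate.

**Theorem 3.3 (Small Errors).** *For any $k$ and $\theta$, define $s>0$ by $\sin^k\theta=e^{-s^2/2}$. With an absolute constant $C$,*
$$F_k(\theta)\ge\exp\Big(-\tfrac12\big(s+C\sqrt{\log(2+s)}\big)^2\Big).$$

## 4. Proofs

### 4.1. Proof of Low-rank Correlation - Theorem 3.2

We may assume that $\phi(X)$ has a density and that $\psi$ takes finitely many values, all nonzero. To arrange this, subtract a tiny constant from the score to remove ties, at the price of one feature. Then add to $\phi$ a tiny multiple of new Gaussian coordinates, and round $\psi$.

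Let $k$ be large, and put
$$L=\log k,\qquad p=L^{-400},\qquad p_1=pL^4.$$
A quantity is *moderate* if it is at most $L^{O(1)}$, and *small* if it is $O(k^{-c})$ for some $c>0$.

#### 4.1.1. Decompositions

A *decomposition* of $\mu$ is a finite mixture $\mu=\sum\pi_i\mu_i$. Its *cost* is $\sum\pi_i\mathrm{KL}(\mu_i\|\mu)$. Equivalently, we reveal a random message and pay its mutual information with the point. Costs add under refinement. A *cell* is a product measure $\mu\otimes\lambda$ on pairs $(x,y)$, and cells are always decomposed into cells. Low-cost decompositions into well-concentrated pieces are familiar from Eldan (2020).

**Lemma 4.1.** *Let $a$ be a finitely valued random vector and $\tau>0$. There is a decomposition, of cost at most $1/\tau$ times the variance of the component means, such that in every component and for every message $Z$,*
$$\mathrm E\,|\mathrm E[a\mid Z]-\mathrm Ea|^2\le\tau\,\mathrm{cost}(Z).\tag{4.1}$$
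*In each component, $\Pr\{\langle a-\mathrm Ea,u\rangle>t\}\le e^{1-t^2/\tau}$ for unit $u$ and $t>0$.*

*Proof.* Maximize the average of $|\mathrm E_{\mu_i}a|^2-\tau\mathrm{KL}(\mu_i\|\mu)$ over mixtures representing the law of $a$. By compactness and Carathéodory's theorem, a finite mixture is optimal. Comparison with the trivial mixture bounds the cost, and comparison with refinements gives (4.1). Revealing an event $B$ then gives $|\mathrm E[a\mid B]-\mathrm Ea|^2\le\tau\log(e/\Pr B)$, which implies the tail bound. □

**Lemma 4.2.** *Fix $m_0$, let $\Lambda\ge1$ be moderate, and suppose $|a|^2\le\Lambda\sqrt k$. There is a decomposition of cost at most $k/\Lambda$ with the following properties, where within a component $\xi=a-\mathrm Ea$, $A=\mathrm{Cov}(a)$ and $G\sim N(0,A)$.*

1. *In every component, $\|\langle\xi,u\rangle\|_q\le C\Lambda k^{-1/4}\sqrt q$ for unit $u$ and $q\ge1$.*
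2. *Outside components of small total mass, $\|\mathrm E[f\xi^{\otimes m}]-\mathrm Ef\,\mathrm EG^{\otimes m}\|$ is small, uniformly over $m\le m_0$ and functions $|f|\le1$.*

*Proof.* Round $a$ finely to finitely many values and apply Lemma 4.1 with $\tau=2\Lambda^2/\sqrt k$. This gives part 1, the case $m=1$, and $\|A\|_{\rm op}\le\tau':=C\tau$.

For $m=2$, let $f=\pm1$ maximize $\beta=\|\mathrm E[f(\xi\xi^T-A)]\|$ in each component. Reveal $f$ and apply Lemma 4.1 again. Let $A'$ be the new covariance and $\Delta=A-\mathrm EA'$ the covariance of the new means. Then
$$\beta^2\le2\mathrm E\|A'-A\|^2+2\tau'\mathrm{tr}\,\Delta,$$
$$\mathrm E\|A'\|^2-\|A\|^2\ge\mathrm E\|A'-A\|^2-2\tau'\mathrm{tr}\,\Delta.$$
So the potential $\|A\|^2-3\tau'\mathrm{tr}A$ gains at least $\beta^2/2$ on average. Its range is moderate, so $\mathrm E\beta^2$ is small at some point in the first $k^{0.1}$ repetitions. Stop there. The variances telescope, so the cost is at most $\Lambda\sqrt k/\tau+k^{0.1}$.

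Now induct on $m\ge3$. With $\xi'$ an independent copy, part 1 gives a moderate $M$ such that
$$\|\mathrm E[f\xi^{\otimes j}]\|^2\le\mathrm E|\langle\xi,\xi'\rangle|^j\le(Mj)^{j/2}\quad\text{for all }j.\tag{4.2}$$
Let $D$ be the tensor in part 2. Its norm is moderate. Identify tensors with polynomials.

For a unit tensor $T$ of order below $m$, induction shows that $T(\xi)-\mathrm ET(G)$ is small in $L^1$. It is moderate in $L^4$ by (4.2), hence small in $L^2$. Also $\mathrm{Var}\,T(G)$ is small by Poincaré's inequality. Thus $\langle D,T_1\otimes T_2\rangle$ is small for unit $T_1,T_2$, so the flattening norm $s$ of $D$ is small.

If $Z$ is standard complex Gaussian, then $\|\mathrm{Sym}(D^{\otimes q})\|^2=\mathrm E|D(Z)|^{2q}/(mq)!$. For even $q$, pair this tensor with $\mathrm E\xi^{\otimes mq}$. By (4.2) and T3,
$$\|D(\xi)\|_q\le C_mM^{m/4}q^{-m/4}\big(\sqrt q\,\|D\|+q^{m/2}s\big).$$
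Since $m\ge3$, this is small when $q$ is a sufficiently small power of $k$. By Wick's formula $\mathrm ED(G)$ is at most a moderate multiple of $s$. Hence $\|D\|^2=\mathrm E[fD(\xi)]-\mathrm Ef\,\mathrm ED(G)$ is small. □

#### 4.1.2. Regular cells

Fix $\eta>0$ and a kernel $S=\langle\bar x,\bar y\rangle/\sqrt k$, where $\bar x,\bar y$ are functions of $x,y$ with squared norms at most $kL$. Within a cell, let $\|S\|_{(r)}$ be the supremum of $\mathrm E[SN]$ over kernels $N$ of rank at most $r$ with $\|N\|_2\le1$. Call the cell *regular* if, within it,
$$\mathrm E[S\mathbf 1_{\mathcal E}]\le\|S\|_{(k)}\,\mathcal U(\Pr\mathcal E)+\|S\|_{(2)}+\eta(1+\mathrm ES^2).\tag{4.3}$$
Let $S'$ be $S$ with both vectors centred. Then $\|S-S'\|_2\le\|S\|_{(2)}$, so it is enough to bound $\mathrm E[S'\mathbf 1_{\mathcal E}]$ by the other two terms. In particular, a cell is regular if $\Pr\mathcal E$ is within $\eta^2$ of $0$ or $1$.

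**Lemma 4.3.** *Suppose that in a cell $\mathcal E=\{\ell_b(x)+\ell_e(x)>0\}$, where $|\phi|^2\le10k$, $|e(y)|\le1$, and $b(y)$ lies in a subspace $V$. Call a pair exposed if $|\ell_b+\ell_e|\ge p_1$. A decomposition of cost $O(p^2k+L\dim V)$ places all exposed pairs, except for mass $o(p)$, in regular cells.*

*Proof.* Clipping $\ell_b$ to $[-k,k]$ changes neither signs nor exposure. By T1, reveal the clipped function to within $k^{-3}$ in $L^2(\mu)$. Substituting this approximation changes the score by at most $1/k$, outside mass $k^{-4}$.

Apply Lemma 4.2 with $\Lambda=p^{-2}$ to $k^{-1/4}(\phi,\bar x)$ and to $(k^{1/4}e,k^{-1/4}\bar y)$. In a resulting cell the approximate score is $\alpha(x)+\beta(y)+K$, where $K$ is the inner product of the centred $\phi$ and $e$. Put $s=\|K\|_2$.

Split each of $\alpha,\beta$ into $q=\lceil p^{-2}\rceil$ equally likely quantile classes, breaking ties at random. On each of the $q^2$ blocks, $\alpha+\beta$ lies in an interval $[t^-,t^+]$. Telescoping along diagonals shows that, for nondecreasing $F$ with values in $[0,1]$,
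$$\text{the average of }F(t^+)-F(t^-)\text{ is at most }2/q.\tag{4.4}$$

*Case $s<p^3$.* Reveal the block. By (4.4), blocks straddling $\pm p_1/2$ have mass $O(p^2)$. Also $\Pr\{|K|>p_1/4\}=O(p^4)$. So, up to mass $o(p)$, exposed pairs lie in blocks where $\alpha+\beta$ has constant sign and magnitude at least $p_1/2$. By Markov's inequality, all but mass $o(p)$ of these blocks have $\Pr\mathcal E$ within $\eta^2$ of $0$ or $1$.

*Case $s\ge p^3$.* Discard the small mass of cells where part 2 of Lemma 4.2 fails, or where the approximation fails with probability above $1/k$. On every block, the joint moments of $(K,S')$ up to order $m_0$ are then, up to small error, those of the same bilinear forms in independent Gaussian vectors. These Gaussian vectors have covariances of small operator norm and moderate Hilbert–Schmidt norm, so the forms have small cumulants beyond order two.

The method of moments now compares $(K/s,\ S'/(1+\|S'\|_2))$ with a centred Gaussian pair. Together with (4.4) for $F=\Phi(\cdot/s)$, it gives
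$$\Pr\mathcal E\approx\mathrm{avg}\,\Phi(t^-/s),\qquad \mathrm E[S'\mathbf 1_{\mathcal E}]\approx\mathrm E[SK/s]\ \mathrm{avg}\,\Phi'(t^-/s).$$
The errors, the second divided by $1+\|S\|_2$, tend to zero uniformly on letting $k$ and then $m_0$ grow. Since $|\mathrm E[SK/s]|\le\|S\|_{(k)}$ and $\mathcal U$ is concave, the cell is regular for a suitable $m_0=m_0(\eta)$. □

#### 4.1.3. Exposing pairs at low cost

The next lemma uses the survival argument of Karger's (1993) contraction algorithm.

**Lemma 4.4.** *Let $\phi$ be isotropic under $\mu$ with $|\phi|^2=k$. Let $w$ be a random vector that always satisfies $\mu(|\ell_w|>1)\le t\le1/2$. Take*
$$(N,v)=(\lceil CkL\rceil,\,2tk)\quad\text{or}\quad(\lceil k/\sqrt t\rceil,\,11\sqrt t\,k).$$
*There are $\lceil10e^{2tN}\rceil$ subspaces of dimension at most $v$ such that $w$ is within distance $2$ of one of them with probability at least $0.99$.*

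*Proof.* Draw $N$ points from $\mu$, with empirical second moment $\hat\Sigma$. Let $V$ be spanned by its eigenvectors with eigenvalue below $1/4$. For fixed $w$, all the points satisfy $|\ell_w|\le1$ with probability at least $e^{-2tN}$, and then $\mathrm{dist}(w,V)\le2$.

Conditioned on this event, the points are independent with a second moment $\Sigma\preceq I/(1-t)$ of trace $k$. At most $2tk$ eigenvalues of $\Sigma$ are below $1/2$, since the excluded set contributes trace at most $tk$. For the first choice of $N$, matrix Bernstein gives $\|\hat\Sigma-\Sigma\|_{\rm op}\le1/4$ with probability at least $1/2$. For the second, $\mathrm E\|\hat\Sigma-I\|^2\le2tk+k^2/N$.

Either way, $\dim V\le v$ with conditional probability at least $1/2$. Repeat the draw independently, keep the subspaces of dimension at most $v$, and average over $w$. □

Lemma 4.4 alone exposes mass $p$ at a cost exceeding $pk$. We need cost $o(pk)$, and the following lemma supplies the saving.

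**Lemma 4.5.** *Let $\phi$ be isotropic under $\mu$ with $|\phi|^2\le10k$, and let $w\sim\lambda$ be finitely valued. Let $H(x,w)\in\{0,1\}$ equal $1$ whenever $|\ell_w(x)|>1$. Suppose the vector $H(x,\cdot)\in L^2(\lambda)$ satisfies (4.1) with $\tau=L/k$. Call $w$ light if $h(w):=\mathrm E_xH\le p_1$.*

*Then a message about $w$, of cost $O(pk/L)$, determines a subspace $V$ of moderate dimension such that*
$$\Pr\{w\text{ is light and }\mathrm{dist}(w,V)>1/p_1\}=O(L^{-5}).$$

*Proof.* Write $\Sigma(B)=\mathrm E_\mu[\mathbf 1_B\phi\phi^T]$ and $\Sigma_w=\Sigma(\{H(\cdot,w)=1\})$.

**Step 1: $\Sigma_w$ has few large eigenvalues.** For $v\ge L$ and $\kappa\ge L^2p_1$, we claim
$$\Pr\{w\text{ is light and }\Sigma_w\text{ has }v\text{ eigenvalues}\ge\kappa\}\le\frac{L^5}{\kappa^2\sqrt v}.\tag{4.5}$$
For such a $w$, let $Q$ be $1/v$ times the projection onto these eigenvectors, and put $\omega=\phi^TQ\phi$. Then $\mathrm E\omega=1$ and $\mathrm E[H\omega]\ge\kappa$. So some dyadic $s\in[1,10k]$ has $\mu(H=1,\omega\ge s)\ge c\kappa/(sL)$.

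Consider the message $Z=\sqrt t\,\phi+G$, with $G$ standard Gaussian and $t=C\sqrt{L/v}/s$. It costs at most $tk/2$. Gaussian tail bounds give, outside probability $k^{-10}$,
$$|Z^TQZ-1-t\omega|\le t\omega/4+ts/8.$$
The event $B=\{Z^TQZ-1\ge ts/2\}$ therefore has probability at most $5/s$, and $\mathrm E[(H-h)\mathbf 1_B]\ge c'\kappa/(sL)$. By Cauchy–Schwarz,
$$t^{-1}\,\mathrm E_Z(\mathrm E[H\mid Z]-h)^2\ge c''\kappa^2\sqrt v\,L^{-5/2}.$$
By (4.1), the left side, summed over dyadic $s$ and averaged over $w$, is $O(L^2)$. This proves (4.5).

Put $j=\lceil L^{21}\rceil$. Discarding probability $O(L^{-5})$, we may assume that $\Sigma_w$ has fewer than $j$ eigenvalues $\ge1/2$, and fewer than $L^{110}$ eigenvalues $\ge1/(8j)$.

We shall enlarge $V$, starting from $\{0\}$. Write $r(w)=\mathrm{dist}(w,V)$. Call $w$ *active* if it is light, undiscarded and has $r(w)>1/p_1$. Whether $w$ is active is revealed before each operation.

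**Step 2: halving $r(w)$.** Write $w/r(w)=b+e$, with $b\in V$ and $e\perp V$ a unit vector. Reveal the clipped $\ell_b$ as in Lemma 4.3. Apply Lemma 4.2 to $k^{1/4}e$ with $\Lambda=p^{-2}$ and $m_0=4$, and add the component mean of $e$ to $V$. This costs $O(p^2k)$. We claim that it fails to halve $r(w)$ only with probability $O(\sqrt{p_1})$.

Let $w'$ be an independent copy of $w$ in its component, and put $g=e-e'$. All expectations below are restricted to active $w$. By Markov's inequality it suffices to show that $\mathrm E|g|^2=\mathrm E\ell_g^2=O(\sqrt{p_1})$.

Where $H(x,w)=H(x,w')=0$, both normalized scores have magnitude at most $p_1$, and no clipping occurs. This region contributes $O(p_1^2)$. By symmetry, it remains to bound $\mathrm E[H\ell_g^2]$.

For the analysis only, apply Lemma 4.2 to $k^{-1/4}\phi$ with $\Lambda=p^{-20}$. Write $\phi=n+\xi$, where $n$ is the component mean, and let $h'(w)$ be the component mean of $H$. By (4.1), $\mathrm E(h'-h)^2\le Lp^{20}$. Part 1 of Lemma 4.2, applied to $e$, bounds the squared $L^4$ norms of $\langle n,g\rangle$ and $\langle\xi,g\rangle$ by $Cp^{-4}$ in every cell. Hence
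$$\mathrm E[H\langle n,g\rangle^2]=\mathrm E[h'\langle n,g\rangle^2]\le4p_1+Cp^{-4}(Lp^{20})^{1/2}.$$
By part 2, outside cells of small mass, the fourth moment of $\langle\xi,g\rangle$ is at most a constant times its squared variance, plus a small error. These variances average at most $4$. Cauchy–Schwarz in each cell gives
$$\mathrm E[H\langle\xi,g\rangle^2]\le C\sqrt{p_1}+Cp^{-4}(Lp^{20})^{1/4}.$$
This proves the claim. We discard $w$ whenever halving fails.

**Step 3: skipping scales.** Perform $\lceil L^{180}\rceil$ rounds of the following operations.

- (a) By T1, reveal a set $B$ within measure $k^{-3}$ of $\{|\ell_{\Pi_Vw}|>k\,r(w)\}$, where $\Pi_V$ projects onto $V$.
- (b) Draw $j-1$ independent copies of $w$ from its current component and add them to $V$. This costs nothing.
- (c) Apply Step 2 $\lceil\log_2(8jk)\rceil$ times.

The total cost is $O(pk/L)$, the dimension stays moderate, and halving discards probability $O(L^{-5})$. We must bound the probability of remaining active.

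In one round, list $w$ and its copies as $w_1,\dots,w_j$. Let $r_i$ be $r(w_i)$ at the start of the round, and let $d_i$ be the distance from $w_i$ to the span of the other $j-1$ vectors. Put
$$D_i=\{d_i/(4j)<|\ell_{w_i}|\le2kr_i\}.$$
We claim that some index $i$ satisfies
$$d_i\le1/p_1\quad\text{or}\quad\|\Sigma(D_i)\|_{\rm op}\ge1/(4j).\tag{4.6}$$

Suppose every $d_i>1/p_1$. Up to measure $k^{-3}$, the set $B$ contains $\{|\ell_{w_i}|>2kr_i\}$ and lies in $\{|\ell_{w_i}|>1\}$. So $\Sigma(B)$ has fewer than $j$ eigenvalues above $0.6$. The $w_i$ are linearly independent, so some unit vector $u=\sum c_iw_i$ has $\mathrm E[\mathbf 1_{B^c}\ell_u^2]\ge0.4$.

Since $|c_i|d_i\le1$, we have $|\ell_u|\le1/4$ wherever $|\ell_{w_i}|\le d_i/(4j)$ for all $i$. The sets $D_i$ thus carry at least $1/4$ of $\mathrm E\ell_u^2$. This proves (4.6).

By exchangeability, (4.6) holds for $w$ itself with conditional probability at least $1/j$. The first alternative makes $w$ inactive. Otherwise its set $D_i$ lies in $\{H=1\}$, and by (c) these sets are disjoint across rounds.

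If there are $N$ such sets, then $I\succeq\Sigma_w\succeq M:=(4j)^{-1}\sum_{i\le N}u_iu_i^T$ for some unit vectors $u_i$. Here $\mathrm{tr}M=N/(4j)$ and $\mathrm{tr}M^2\ge N/(4j)^2$. So $M$ has at least $N/(32j^2)$ eigenvalues $\ge1/(8j)$, and Step 1 gives $N\le L^{153}$.

The expected number of active rounds is therefore at most $j(L^{153}+1)$. Markov's inequality completes the proof. □

**Proposition 4.6.** *Every cell in which $\phi$ has a density has a decomposition of cost $O(k/L)$ whose irregular cells have mass $o(1)$.*

*Proof.* It suffices to make mass $p/2$ regular at cost $O(pk/L)$. We can then repeat on the irregular cells and sum a geometric series.

Normalize $\phi$ by T2. Scale each $w=\psi(y)$ so that $H=\mathbf 1\{|\ell_w|>1\}$ has $\mu$-mean exactly $p$. Apply Lemma 4.1 to $H(x,\cdot)$ with $\tau=L/k$, at cost at most $pk/L$. In each component $\mu'$, reveal whether $w$ is light.

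With probability at most $L^{-4}$, $w$ is not light. In that case reveal a nearby subspace from the first family of Lemma 4.4, built for the original cell with $t=p$. Dividing $w$ by $2$ exposes all pairs with $H=1$. The subspace and Lemma 4.3 together cost $O(pkL)\cdot L^{-4}$ on average. Failures of Lemma 4.4 lose $H$-mass at most $0.01p$.

For light $w$, choose an invertible $A$ such that
$$\tilde\phi=A\phi\,\min\{1,\sqrt{10k}/|A\phi|\}$$
is isotropic under $\mu'$, as in Maronna (1976). Such an $A=M^{1/2}$ comes from minimizing $\mathrm E\,\Psi(\phi^TM\phi)-\log\det M$, where $\Psi'(t)=\min\{1,10k/t\}$. A minimizer exists because hyperplanes have no mass, which makes the objective at least $5k\log_+\|M\|_{\rm op}-\log\det M$, up to an additive constant.

The points where $\tilde\phi\ne A\phi$ have $\mu'$-mass at most $1/10$. By (4.1), they carry total $H$-mass at most $p/10+\sqrt{L/k}$.

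Apply Lemma 4.5 to $\tilde\phi$ and $A^{-T}w$. Its failures lose $H$-mass $O(p_1L^{-5})=o(p)$. Multiplying $A^{-T}w$ by $p_1$ exposes every remaining pair with $H=1$. Lemma 4.3 now makes mass at least $p/2$ regular. □

#### 4.1.4. Completion of the proof

The next lemma is a form of the Gap-Hamming bound of Chakrabarti & Regev (2012); see also Hadar et al. (2019).

**Lemma 4.7.** *Write the law of $(X,Y)$ as any mixture of cells, with cost $D$. Let $m_X,m_Y$ be the cell means. Then $\mathrm E|\langle m_X,m_Y\rangle|\le C\sqrt{1+D}$.*

*Proof.* Let a cell have density $f(x)g(y)$ and relative entropy $D'$. Its Föllmer drifts $u_t,v_t$ steer two Brownian motions to the laws with densities $f,g$. They have means $m_X,m_Y$ and satisfy $\mathrm E\int_0^1(|u_t|^2+|v_t|^2)dt=2D'$ (Lehec, 2013).

Give the Brownian motions correlation $r$, and write $\mathrm E_r$ for the resulting Gaussian expectation. Girsanov's theorem and Jensen's inequality give
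$$\log\mathrm E_r[fg]\ge D'-\frac{\mathrm E\int_0^1(|u_t|^2+|v_t|^2-2r\langle u_t,v_t\rangle)dt}{2(1-r^2)}\ge\frac{r\langle m_X,m_Y\rangle-2r^2D'}{1-r^2}.$$
The second step uses that the maximal correlation of the two motions is $|r|$.

The average of $\mathrm E_r[fg]$ over cells is $1$. Using both $\pm r$ and Jensen's inequality, we get $r\,\mathrm E|\langle m_X,m_Y\rangle|\le2r^2D+\log2$. Take $r=1/(2\sqrt{1+D})$. □

Now fix a small $\epsilon>0$. The sections $\mathcal E_x$ form a class of VC dimension at most $k$. By T1, divide the values of $x$ into $(C/\epsilon)^{Ck}$ classes, in each of which the sections are within $\epsilon$ in $L^2$ of a representative. Do the same for $y$. Let $\bar X,\bar Y$ be the class means, and put $S=\langle\bar X,\bar Y\rangle/\sqrt k$.

A class of mass $t$ has $|\bar X|^2\le2\log(1/t)$. Consequently
$$\mathrm E|\bar X|^2\le Ck\log(1/\epsilon),\qquad \mathrm ES^4\le3\mathrm E|\bar Y|^4/k^2\le C_\epsilon.$$
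The map $B\mapsto\mathrm E[Y\mathbf 1_B]$ is $1$-Lipschitz from $L^2$. Let $v(x)$ be the difference between its values at $\mathcal E_x$ and at the representative. Dudley's bound and Cauchy–Schwarz give
$$\big|\mathrm E[\langle X-\bar X,Y\rangle\mathbf 1_{\mathcal E}]\big|=\big|\mathrm E\langle X-\bar X,v(X)\rangle\big|\le C\epsilon\sqrt{k\log(1/\epsilon)}.$$
The same argument handles $\langle\bar X,Y-\bar Y\rangle$. So it suffices to bound $\mathrm E[S\mathbf 1_{\mathcal E}]$.

Split off the mass $o(1)$ where $|\bar X|^2$ or $|\bar Y|^2$ exceeds $kL$, and apply Proposition 4.6. We make three observations.

First, any refinement of cost $o(k)$ has $\|\mathrm E[S\mid\text{cell}]\|_2=o(1)$. Indeed, averaging the cell densities within classes does not increase the cost. Lemma 4.7 then gives the bound in $L^1$, and we interpolate with $L^4$.

Second, $\mathrm E\|S\|_{(2r)}=o(1)$ for $r=\lceil kL^{-3/4}\rceil$. In each cell take an extremal kernel $N$, and reveal its left and right singular functions through Gaussian channels with signal-to-noise ratio $\sqrt L$. This costs $O(r\sqrt L)=o(k)$ and determines $N$ to within $O(L^{-1/4})$ in $L^2$. Now use the first observation.

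Third, in a cell of relative entropy $D'$, the second moments of $\bar X,\bar Y$ have at most $CD'/\eta^2$ eigenvalues above $1+\eta$. This follows from the Gaussian maximum-entropy bound, applied to the class-averaged densities. Outside mass $o(1)$, the $(2r+1)$-th singular value of $S$ is thus at most $(1+\eta)/\sqrt k$, and so $\|S\|_{(k)}\le1+\eta+\|S\|_{(2r)}$.

Average (4.3), using concavity of $\mathcal U$, and use Cauchy–Schwarz on the exceptional cells. This gives
$$\mathrm E[S\mathbf 1_{\mathcal E}]\le\mathcal U(\Pr\mathcal E)+C_\epsilon\eta+o(1).$$
Let $k\to\infty$, then $\eta\to0$, then $\epsilon\to0$. Replacing $Y$ by $-Y$ gives the opposite sign. □

### 4.2. Reduction to Gaussian Pairs

Let $P_\rho$ be the law of standard Gaussian vectors with $X=\rho Y+\sigma G$, where $G$ is independent of $Y$ and $\sigma^2=1-\rho^2$. Define
$$e_k(\rho)=\inf\ \tfrac12\big(P_\rho(\mathcal E^c)+P_{-\rho}(\mathcal E)\big),$$
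over all dimensions and all events $\mathcal E=\{\langle\phi(X),\psi(Y)\rangle+b(Y)>0\}$ with $k$ features. Then
$$F_k(\theta)\ge e_k(\rho)\quad\text{whenever }\cos\theta<\rho<1.\tag{4.7}$$

To see this, put $h=Y/|Y|$. Given $h$, let $\mathcal D_h$ output $\pm(X/|X|,1)$ with a fair sign, conditioned on $h^TX\ge\gamma|X|$. The conditioning event has probability tending to $1$ as $d\to\infty$. By separability in $L^1$, a nearly optimal classifier for $\mathcal D_h$ can be chosen measurably in $h$. Now average over $h$ and the feature map.

### 4.3. Proof of Small Errors - Theorem 3.3

If both $X$ and $-X$ are classified correctly, then $\langle\phi(X)-\phi(-X),\psi(Y)\rangle>0$. At the price of a factor $2$, it therefore suffices to bound $P_\rho\{\ell_{\psi(Y)}(X)\le0\}$ from below for odd $\phi$. As before, assume that $\phi$ has a density, $\psi\ne0$ and $n>k$. By (4.7) and continuity of the claimed bound, take $\rho=\cos\theta$. Put $z=\rho\sqrt k\le s$.

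Let $\mu_a=N(a,\sigma^2I)$. By the Neyman–Pearson lemma,
$$a\mapsto\Phi^{-1}(\mu_a(B))\ \text{ is }(1/\sigma)\text{-Lipschitz}.\tag{4.8}$$
We also use $\Phi(-t)\ge e^{-(t+2)^2/2}$ for $t\ge0$.

#### 4.3.1. The case $z>k^{1/100}$, or bounded $k$

Put $\beta_w(a)=\big(\frac1{k+1}-\mu_a(\ell_w\le0)\big)_+$. Any $k+1$ vectors with $\beta_w(a)>0$ have a common point where all their scores are positive. By Carathéodory's theorem, zero is outside the convex hull of these vectors. This is the usual centerpoint argument.

Choose unit vectors $w_i$ so that the open sets $\{\beta_{w_i}>0\}$ cover $\bigcup_w\{\beta_w>0\}$, and set
$$\Gamma(a)=\sum_i2^{-i}\big(\beta_{w_i}(a)-\beta_{-w_i}(a)\big)w_i.$$
This map is odd and continuous. In finite dimension, a countable convex combination lies in the convex hull. Hence at a zero of $\Gamma$ every $w$ has $\mu_a(\ell_w\le0)\ge1/(k+1)$.

Put $t=2+\sqrt{2\log(k+1)}$. By T5 and (4.8), the error is at least
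$$\mathrm E\,e^{-(t+\rho\chi_k/\sigma)^2/2}=\sigma^ke^{-t^2/2}\,\mathrm E\,e^{-t\rho\chi_k}\ge e^{-(s+t)^2/2}.$$
In the present case $t\le C\sqrt{\log(2+s)}$, as required.

#### 4.3.2. The case $z\le k^{1/100}$, with $k$ large

Adding noise to $Y$ shows that the least error is nonincreasing in $\rho$. So we may assume that $z$ exceeds a large constant. Put $m=\rho^{-2}=k/z^2$. Unmarked norms refer to standard Gaussian measure.

Normalize $\phi$ by T2, and scale $w=\psi(Y)$ so that $\{|\ell_w|>1\}$ has Gaussian measure $z^{-6}$. Apply the second form of Lemma 4.4, followed by T4 for the norm $\|\ell_r\|_{2z^2}$. Adding the centres to the subspaces gives $e^{Ck/z^3}$ subspaces of dimension at most $Ck/z^3$. With probability $0.99$, one of them, $V$, satisfies
$$w=b+r,\qquad b\in V,\qquad\|\ell_r\|_{2z^2}\le z^3.$$
Define
$$u=\frac{\ell_b}{1+|\ell_b|},\qquad g=\frac{\ell_w}{1+|\ell_b|}=u+(1-|u|)\ell_r.$$
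On $\{|\ell_w|>1,\ |\ell_r|\le2z^3\}$, which has measure at least $z^{-6}/2$, we have $|g|\ge1/(3z^3)$. Thus $\|g\|_2\ge z^{-7}$.

Put $\kappa=z^{-400}$. By T1, approximate $u$ to within $\kappa$ in $L^2$ by a net element $u_0$ of the same form. There are at most $e^m$ pairs $(V,u_0)$.

Fix one pair. The vector $\Xi=(u_0,(1-|u_0|)\phi)$ is odd, with $|\Xi|^2\le k+1$. Let $\Pi$ project onto the span of the vectors $\mathrm E[X\Xi_i]$. Let $\nu_y$ be the law of $X$ given $\Pi^\perp Y=\Pi^\perp y$, and write $T_\rho f(y)=\mathrm E_{\nu_y}f$. Hypercontractivity gives
$$\Pr\{|T_\rho f|>t\|f\|_2\}\le t^{-m}.\tag{4.9}$$
Each of the following holds with probability at least $0.9$ over $y$.

1. $|T_\rho\Xi|\le C\rho^3\sqrt k$. Oddness and the choice of $\Pi$ remove all Hermite terms below degree three.

2. $T_\rho M\succeq\frac34\mathrm EM-C\rho^4kI$, where $M=\Xi\Xi^T$. Indeed $T_{2\rho}M\succeq0$, while $T_\rho M-\frac34\mathrm EM-\frac14T_{2\rho}M$ has no terms below degree four and has $L^2$ norm at most $4\rho^4(k+1)$.

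3. $\|\ell_r\|_{L^{z^2}(\nu_y)}\le20\|\ell_r\|_{2z^2}$ for all $r$. Apply (4.9) to $|\ell_r|^{z^2}$ with $t=10^{z^2}$, on a $1/2$-net of size $5^k$.

4. $T_\rho|u-u_0|\le5\sqrt\kappa$ for all $u$ arising from $V$ with $\|u-u_0\|_2\le\kappa$. Chain through nets at scales $\kappa4^{-i}$, $i\ge1$. Level $i$ has at most $(C4^i/\kappa)^{Ck/z^3}$ links, of norm at most $5\kappa4^{-i}$. Apply (4.9) to their absolute values with $t=2^i/\sqrt\kappa$, and sum.

Let $\mathcal A$ be the set where all four hold. Its measure exceeds $1/2$. Take $y\in\mathcal A$ and any $w$ assigned to our pair. By 3 and 4, $g$ is within $Cz^{-47}$ of $\langle(1,r),\Xi\rangle$ in $L^2(\nu_y)$, and the same holds in Gaussian $L^2$. So under $\nu_y$,
$$|\mathrm Eg|\le Cz^{-47},\qquad(\mathrm Eg^2)^{1/2}\ge z^{-7}/2,\qquad(\mathrm Eg^4)^{1/4}\le21z^3.$$
Hölder's inequality gives $\mathrm E|g|\ge cz^{-27}$, and then $\nu_y(\ell_w<0)\ge cz^{-40}$. The same bound holds for $\mu_{\rho\Pi^\perp y}$, whose total variation distance from $\nu_y$ is $O(\rho^2\sqrt k)$.

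Gaussian concentration and a union bound show that, with probability at least $1-2e^{-m}$, every pair satisfies
$$\mathrm{dist}(Y,\mathcal A)\le2/\rho,\qquad|\Pi Y|\le\sqrt{k+1}+2/\rho.$$
Then $\rho Y$ is within $z+5$ of $\rho\Pi^\perp y$ for some $y\in\mathcal A$. By (4.8), the error is at least $0.9\,\Phi(-z-C\sqrt{\log z})$. □

### 4.4. Proof of Optimality - Theorem 3.1

Let $\mathcal E$ be an event in the definition of $e_k$. Its score has rank at most $k+1$. For $0\le r<1$, write
$$X=\sqrt r\,Z+\sqrt{1-r}\,X',\qquad Y=\sqrt r\,Z+\sqrt{1-r}\,Y',$$
with $Z,X',Y'$ independent standard Gaussian vectors. Differentiating in the correlation of $X',Y'$ gives
$$\frac{d}{dr}P_r(\mathcal E)=\frac{\mathrm E[\langle X',Y'\rangle\mathbf 1_{\mathcal E}]}{1-r}.$$
Apply Theorem 3.2 conditionally on $Z$ and use concavity. Negative $r$ follows by reflecting $Y$. Thus
$$\Big|\frac d{dr}P_r(\mathcal E)\Big|\le\frac{\sqrt{k+1}}{1-|r|}\big(\mathcal U(P_r(\mathcal E))+\epsilon_{k+1}\big).\tag{4.10}$$
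If $\mathcal E$ has error $e\le1/2$, then $P_\rho(\mathcal E)-P_{-\rho}(\mathcal E)=1-2e$. Among intervals of that length, the one centred at $1/2$ minimizes the integral of $1/(\mathcal U+\epsilon_{k+1})$. Therefore
$$\int_e^{1/2}\frac{du}{\mathcal U(u)+\epsilon_{k+1}}\le\frac{\rho\sqrt{k+1}}{1-\rho}.$$
Since $(\Phi^{-1})'=1/\mathcal U$, it follows that $\liminf e_k(\rho)\ge\Phi(-z)$ whenever $\rho\sqrt k\to z<\infty$. On the other hand, (2.1) gives $f_k(\theta)\to\Phi(-z)$ whenever $k\to\infty$ and $\gamma\sqrt k\to z\in[0,\infty]$. Passing to subsequences, we obtain
$$e_k(\rho)\ge f_k(\arccos\rho)-o(1)\quad\text{uniformly in }\rho.\tag{4.11}$$
With (4.7), this proves part 1.

For part 2, take a sequence with $k_G\to\infty$ and $\delta\to\delta_*\le\delta_0$. We always have $k^*\le k_G$.

If $\delta_*>0$, then $\gamma^2k_G\to\Phi^{-1}(\delta_*)^2>0$. For each fixed $\epsilon>0$, part 1 eventually gives $F_k>\delta$ at $k=\lfloor(1-\epsilon)k_G\rfloor$, and hence at all smaller $k$.

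If $\delta_*=0$, put $k_0=\log\delta/\log\sin\theta$. Theorem 3.3 gives $k^*\ge(1-o(1))k_0$, while (2.1) gives $k_G\le k_0+1$. □

## 5. Geometric Interpretation

Durrant & Kabán (2013) identified $f_k(\theta)$ with the measure of a cap in $S^k$. Near the equator, that measure changes with $\cos\theta$ at a rate asymptotic to $\sqrt k\,\mathcal U(f_k)$. Inequality (4.10) says that, near zero correlation, no rank-$k$ sign pattern changes asymptotically faster. So the spherical cap describes the limit of what any $k$ features can achieve there.

## 6. Two Corollaries

### 6.1. Margin Distributions

The average flipping term in the bound of Durrant & Kabán is asymptotically optimal for every margin profile.

**Corollary 6.1.** *There is a sequence $\epsilon'_k\to0$ such that the following holds for all $k$, all $\theta_1,\dots,\theta_N\in(0,\pi/2)$ and all sufficiently large $d$. For every random $\phi$ with $k$ features, there is an equal mixture $\mathcal D$ of distributions, with margins $\cos\theta_i$ relative to one vector $h$, such that*
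$$\mathrm E_\phi\,\mathrm{err}(\phi,\mathcal D)\ge\frac1N\sum_{i=1}^Nf_k(\theta_i)-\epsilon'_k.$$

*Proof.* Mix the distributions of Section 4.2, using a common $h$ and $\rho_i$ slightly above $\cos\theta_i$. Apply (4.11) to each part. □

### 6.2. Exponential Loss

**Corollary 6.2.** *Fix $k$ and $\theta$. Suppose that in every dimension there are jointly random maps $\phi,\psi$ into $\mathbb R^k$ with*
$$\mathrm E\exp\big(-\mathrm{sign}(h^Tx)\,\psi(h)^T\phi(x)\big)\le\beta$$
*for all unit $h,x$ with $|h^Tx|\ge\cos\theta$. Then $\beta\ge\sin^k\theta$, and Gaussian projection attains this value.*

*Proof.* Concatenating $m$ independent copies gives $F_{mk}(\theta)\le\beta^m$. Apply Theorem 3.3 and let $m\to\infty$.

For attainment, take $\phi(x)=Rx$ and $\psi(h)=tRh$, with $t=\cos\theta/\sin^2\theta$. At $c=|h^Tx|\ge\cos\theta$, the loss is $(1+2tc-t^2(1-c^2))^{-k/2}\le\sin^k\theta$. □

## 7. Summary and Discussion

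For linear classification with a margin in unbounded ambient dimension, nonlinear data-independent features save only a vanishing fraction of the dimensions that Gaussian projection needs. This holds as the required dimension grows, uniformly over error targets bounded away from $1/2$.

We give no rate for $\epsilon_k$, and our constants are not intended for numerical use. We do not claim that $F_k=f_k$ at finite $k$, and the ratio $k^*/k_G$ as $\delta\to1/2$ remains undetermined. Features learned from the data, and nonlinear classifiers applied after compression, lie outside these results.
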